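# LIMITS OF HÖLDER STABILITY FOR INVERSE COEFFICIENT PROBLEMS IN ELLIPTIC VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recovery of a scalar coefficient $u$, $\epsilon_l\le u\le\epsilon_u$, in an obstacle problem on a smooth bounded domain in $\mathbb R^n$ from one $L^2$-observation of the state is considered. The error is measured in an $L^1$-norm weighted by the gradient of the state. The source is smooth, independent of $u$, and positive at some boundary point. For $n=2$ and $H^1$-bounded coefficients the best Hölder exponent is $1/3$, whatever the contrast $\Lambda=\epsilon_u/\epsilon_l$. It is shown that this independence of the contrast is lost when either hypothesis is relaxed. For $n\ge3$ the best exponent is of exact order $\Lambda^{-1/2}$. For $H^s$-bounded coefficients with $s<1$ it is at most $4\Lambda^{-1/2}$, already in the plane. Moreover, for $\Lambda>144$ the logarithm of the planar stability constant grows like the square of the $H^1$-bound. The examples bound the worst-case error of every reconstruction method from below, and they also cover the unconstrained equation with a positive source.

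**Key words.** Conditional stability, lower bound, parameter identification, quasiconformal mapping, variational inequality

**AMS subject classifications.** 30C62, 35R30, 49J40, 65N21

## 1. Introduction.

A membrane pressed against a support and a lubricant film subject to cavitation are both described by an elliptic variational inequality (VI). Its leading coefficient is often inaccessible and has to be inferred from measurements of the state [10, 11]. As a model, let $K=\{v\in H_0^1(\Omega):v\ge0\}$, and let $y=y(u)\in K$ solve

$$\int_\Omega u\nabla y\cdot\nabla(v-y)\,dx\ge\int_\Omega g\,(v-y)\,dx\quad\forall v\in K.\tag{1.1}$$

Given data $y_m\in L^2(\Omega)$ and bounds $0<\epsilon_l<\epsilon_u$, the coefficient is estimated from

$$\text{minimize }\ \tfrac12\|y(u)-y_m\|_{L^2(\Omega)}^2+\tfrac\alpha2\|u\|_{H^1(\Omega)}^2\quad\text{subject to }\ \epsilon_l\le u\le\epsilon_u.\tag{P}$$

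For a class of problems containing (P), and for $n\le2$, Hintermüller [10] derives C-stationarity conditions and an active set Newton solver. He names identifiability and the noise-dependent choice of $\alpha$ as difficulties, but does not pursue them. We ask how accurate (P) can be, and whether its accuracy survives a passage to three dimensions or to a weaker regularization.

Two features of the problem have to be respected. (i) The state carries no information on $u$ where its gradient vanishes. In [10] this region is removed by thresholding. Accordingly, we measure errors by

$$E(u,v):=\int_\Omega|u-v|\,\min\big(1,|\nabla y(u)|^2\big)\,dx .$$

(ii) The only prior information in (P) consists of the pointwise bounds and one norm. For $0<s\le1$ we therefore put $U_M^s:=\{u:\epsilon_l\le u\le\epsilon_u,\ \|u\|_{H^s(\Omega)}\le M\}$. By $\theta^*$ we denote the supremum of $0$ and of all $\theta>0$ such that, for every $M$, some finite $C(M)$ satisfies

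$$E(u,v)\le C(M)\,\|y(u)-y(v)\|_{L^2(\Omega)}^\theta\quad\forall u,v\in U_M^s.\tag{1.2}$$

Most earlier work concerns the equation without obstacle. Weighted $L^1$-estimates go back to Alessandrini [1]. For a positive source and $s=1$, Bonito, Cohen, DeVore, Petrova and Welper [4] prove a weighted $L^2$-estimate with exponent $1/2$ in every dimension, but for data in $H^1$. Their exponents for $L^2$-data, and for $s<1$, depend on additional regularity of the states. For $L^2$-noise of size $\delta$, Jin and Zhou [13] obtain the weighted $L^2$-rate $\delta^{1/4}$ if the true coefficient lies in $H^2\cap W^{1,\infty}$. Falk's analysis [7] of a Neumann problem gives $\delta^{1/3}$ for a very smooth state that increases in a fixed direction. Identifiability for sources of varying sign is established in [3]. For obstacle problems, uniqueness, nonuniqueness and convergence of regularization are discussed in [11]. None of these works shows that the exponent has to deteriorate with the contrast $\Lambda:=\epsilon_u/\epsilon_l$.

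In this paper we show that it does, as soon as the dimension is raised or the norm is weakened. Let $\Omega$ and $g$ be smooth, and let $g$ be positive at some point of $\partial\Omega$. Then

$$
\begin{aligned}
&\theta^*=1/3 &&\text{if } n=2,\ s=1,\\
&c_\Omega\,\Lambda^{-1/2}\le\theta^*\le4\Lambda^{-1/2} &&\text{if } n\ge3,\ s=1,\\
&\theta^*\le4\Lambda^{-1/2} &&\text{if } n\ge2,\ s<1,
\end{aligned}
$$

where $c_\Omega>0$ depends only on $\Omega$. In the first case, and for $\Lambda>144$, the best constant in (1.2) with $\theta=1/3$ satisfies $\log C(M)\asymp M^2$ as $M\to\infty$. These are worst-case statements. The examples for large contrast use almost the whole interval $[\epsilon_l,\epsilon_u]$. They are not caused by flat parts of the state, since the error sits where $|\nabla y|$ is bounded from below.

The mechanism is as follows. A coefficient of high contrast can force a flux of size $r^\beta$, with $\beta\approx\Lambda^{-1/2}$, through a core of radius $r$ and codimension two. Changing the state inside the core costs very little in $L^2$, but it changes the coefficient along all flow lines leaving the core. For $n\ge3$ or $s<1$ the $H^s$-norm of this structure can be scaled away. For $n=2$ and $s=1$ it cannot.

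The focusing is based on the sector coefficient of Piccinini and Spagnolo [16]. Computing a coefficient from a prescribed state by transport is classical [17], and it has been used for statistical lower bounds in [14].

Section 2 contains the stability estimates, and section 3 the construction. The two are combined in section 4. Regularity results for the state and the properties of the focusing map are proved in two appendices.

## 2. Stability estimates for $H^1$-bounded coefficients.

Throughout, $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded domain with $C^\infty$-boundary, and $\|\cdot\|_q$ is the $L^q$-norm. Dividing $u$ and $g$ by $\sqrt{\epsilon_l\epsilon_u}$, we assume $\epsilon_u=1/\epsilon_l=\sqrt\Lambda$. The letters $c,C$ denote positive constants which may depend on $\Omega$, $g$ and $\Lambda$. In this section we only need $g\in L^\infty(\Omega)$.

The VI (1.1) is equivalent to

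$$-\operatorname{div}(u\nabla y)=g+\lambda,\qquad y\in K,\quad\lambda\ge0,\quad\lambda y=0,\tag{2.1}$$

and $\lambda=\lambda(u)$ obeys the Lewy–Stampacchia bound $\lambda\le\max(0,-g)$; see [18, Chap. 5]. Hence $y(u)$ is bounded in $H_0^1\cap L^\infty$, uniformly over all measurable $u$ between the bounds [8, Chap. 8].

Fix $u,v\in U_M^1$ and set

$$y=y(u),\quad w=y-y(v),\quad\delta=\|w\|_2,\quad\eta=\frac{u-v}{u},\quad\tau=uy\nabla y,\quad T=\tau\cdot\nabla\eta-gy\eta .$$

For $\phi\in H^1\cap L^\infty$, testing (2.1) with $y\phi$ gives

$$\int\phi\,u|\nabla y|^2=\int(gy\phi-\tau\cdot\nabla\phi).\tag{2.2}$$

Replacing $\phi$ by $\eta\phi$, we find $\int\phi T=-\int(u-v)\nabla y\cdot\nabla(y\phi)$. We insert

$$(u-v)\nabla y=u\nabla y-v\nabla y(v)-v\nabla w$$

and use $\lambda(u)y=0$ and $\lambda(v)y=\lambda(v)w$. The result is

$$\int\phi\,T=\int\lambda(v)\,w\phi+\int v\nabla w\cdot\nabla(y\phi).\tag{2.3}$$

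Test functions of this kind are used in [1, 4]. Taking $\phi$ close to $\operatorname{sgn}\eta$ removes the need for a sign condition on $g$.

### 2.1. Arbitrary dimension.

Here $C$ may also depend on $M$. For $t>0$ let $H(z)=z^2/(2t)$ if $|z|\le t$, and $H(z)=|z|-t/2$ otherwise. By (2.2),

$$\int H(\eta)\,u|\nabla y|^2=-\int H'(\eta)\,T+\int gy\,\big(H(\eta)-\eta H'(\eta)\big).$$

We have $|H(z)-zH'(z)|\le t/2$, $|z|\le H(z)+t/2$ and $\|\nabla H'(\eta)\|_2\le C/t$. Thus (2.3) yields

$$\int|u-v||\nabla y|^2\le Ct+C(1+t^{-1})\|\nabla w\|_2 .$$

Optimizing in $t$, we obtain

$$\int|u-v||\nabla y|^2\le C\|\nabla w\|_2^{1/2}.\tag{2.4}$$

Next, $\int(\lambda(u)-\lambda(v))w\le0$. Testing (2.1) with $\eta w$ we therefore get

$$\int v|\nabla w|^2\le-\int\eta u\nabla y\cdot\nabla w=\int w\,\big(u\nabla y\cdot\nabla\eta-(g+\lambda(u))\eta\big).\tag{2.5}$$

By Theorem A.1, $\|\nabla y\|_{p_0}\le C$ for $p_0=2+c_0\Lambda^{-1/2}\le3$. With $q=2p_0/(p_0-2)$ it follows that

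$$\|\nabla w\|_2^2\le C\|w\|_q\le C\delta^{(p_0-2)/p_0}.\tag{2.6}$$

### 2.2. The plane.

Let $n=2$. Now $C$ is independent of $M$, and $C_M$ stands for any quantity bounded by $\exp(C(1+M^2))$. We use a commutator argument in the manner of DiPerna and Lions [5]. Since $\nabla y$ may be unbounded, the mollification radius is adapted to its size.

Put $L=\frac12\log(1+|\nabla y|^2)$ and $X=e^{-L}\tau$. By Theorem A.2, the functions $L$, $X$ and $\eta$ have $H^1$-norms at most $C(1+M)$. Further, $X\in H_0^1$ and $|X|+|\eta|\le C$. We extend $y$, $gy$, $\tau$ and $X$ by zero. We extend $\eta$ and $L\ge0$ to functions supported in a fixed disc, with bounds of the same form.

For $0<t\le1$ and $j=0,1,\dots$, let $\mathcal M_j$ be convolution with a radially decreasing standard mollifier $\varphi_j$ of radius $t_j=te^{-2j}$. Define

$$\chi_j=\max(0,1-|L-j|),\qquad\tilde\eta=\sum_j\chi_j\mathcal M_j\eta,\qquad S_j=\chi_j\operatorname{sgn}\tilde\eta,\qquad\phi_j=\mathcal M_jS_j .$$

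The $\chi_j$ form a partition of unity. Hence $\|\tilde\eta-\eta\|_2\le C_Mt$ and

$$\nabla\tilde\eta=\sum_j\chi_j\mathcal M_j\nabla\eta+\sum_j(\mathcal M_j\eta-\eta)\nabla\chi_j .\tag{2.7}$$

The first sum is dominated by the maximal function of $|\nabla\eta|$ and the second by $C|\nabla L|$. Thus $\tilde\eta\in H^1\cap L^\infty$.

We use Trudinger's inequality [8, Chap. 7] in the form

$$\frac1{|B|}\int_Be^{q|L-L_B|}\le C\exp\big(Cq^2\|\nabla L\|_{L^2(B)}^2\big),\tag{2.8}$$

where $B$ is any disc and $L_B$ is the mean of $L$ on it. Each $S_j$ vanishes outside a fixed disc and outside $\{L\ge j-1\}$. So (2.8) with $q=60$ gives

$$\|S_j\|_2+\|S_j\|_{12}\le C_Me^{-5j}.\tag{2.9}$$

We apply (2.2) with $\phi=|\tilde\eta|$ and estimate the terms in three steps.

*First step: the commutator.* Since $|\tau|\le Ce^j$ where $\nabla\chi_j\neq0$, the second sum in (2.7) contributes at most $C_M\sum_je^jt_j\le C_Mt$. For the first sum we write

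$$\int S_j\,\tau\cdot\mathcal M_j\nabla\eta-\int\phi_j\,\tau\cdot\nabla\eta=\iint S_j(x)\varphi_j(x-x')\big(\tau(x)-\tau(x')\big)\cdot\nabla\eta(x')\,dx'dx .\tag{2.10}$$

If $S_j(x)\ne0$, then $|\tau(x)-\tau(x')|\le Ce^jD(x,x')$ with

$$D(x,x')=|X(x)-X(x')|+e^{|L(x)-L(x')|}-1 .$$

We use $e^z-1\le ze^z$, the Cauchy–Schwarz inequality, the scale-invariant Sobolev–Poincaré inequality with exponent four, and (2.8). They show that the mean of $D^2$ over $B\times B$ is at most $C_M\int_B(|\nabla X|^2+|\nabla L|^2)$.

Now sum over discs of radius $2t_j$ with bounded overlap, chosen so that the concentric discs of radius $t_j$ cover the plane. This gives $\iint\varphi_j(x-x')D^2\le C_Mt_j^2$. Hence (2.10) has modulus at most $C_Me^jt_j$, and

$$\int|\tilde\eta|\,u|\nabla y|^2\le C_Mt+\int gy\Big(|\tilde\eta|-\sum_j\eta\phi_j\Big)-\sum_j\int\phi_jT .\tag{2.11}$$

The next two steps also show that both series converge.

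*Second step: the source.* We decompose

$$\eta\phi_j-\chi_j|\eta|=\big[\eta\mathcal M_jS_j-\mathcal M_j(\eta S_j)\big]+\mathcal M_j\big(\eta S_j-\chi_j|\eta|\big)+\big[\mathcal M_j(\chi_j|\eta|)-\chi_j|\eta|\big].$$

Both square brackets have $L^2$-norm at most $C_Mt_j$, because $\eta$ and $\chi_j|\eta|$ are bounded in $H^1$ and $|S_j|\le1$. The same holds for the middle term, since

$$\big|\eta S_j-\chi_j|\eta|\big|\le2\chi_j|\eta-\tilde\eta|\le2\sum_{|i-j|\le1}|\mathcal M_i\eta-\eta| .$$

So the term containing $g$ in (2.11) is at most $C_Mt$.

*Third step: the data.* Integration by parts in (2.3), which is justified by Theorem A.2, gives

$$\int\phi_jT=\int w\Big[\big(\lambda(v)-\operatorname{div}(v\nabla y)\big)\phi_j-(2v\nabla y+y\nabla v)\cdot\nabla\phi_j-vy\Delta\phi_j\Big].$$

Here $\|w\|_3\le C\delta^{2/3}$, $\|\operatorname{div}(v\nabla y)\|_{12/7}\le C_M$ and $\|\phi_j\|_{12}\le\|S_j\|_{12}$. In the plane we also have $\|\nabla\phi_j\|_\infty+\|\Delta\phi_j\|_2\le Ct_j^{-2}\|S_j\|_2$. By (2.9),

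$$\sum_j\Big|\int\phi_jT\Big|\le C_M\big(\delta^{2/3}+\delta t^{-2}\big).$$

Since $\|\nabla y\|_4\le C_M$, replacing $\tilde\eta$ by $\eta$ on the left of (2.11) costs $C_Mt$. Altogether,

$$\int|u-v||\nabla y|^2\le C_M\big(t+\delta^{2/3}+\delta t^{-2}\big).$$

For $0<\delta\le1$ we take $t=\delta^{1/3}$. For $\delta=0$ we let $t\to0$, and for $\delta>1$ we use that the left side is bounded. Together with (2.4) and (2.6), this proves the following result.

**THEOREM 2.1.** *Let $g\in L^\infty(\Omega)$ and $u,v\in U_M^1$. There is $c_\Omega>0$, depending only on $\Omega$, such that*

$$\int_\Omega|u-v||\nabla y(u)|^2\le C(M)\,\|y(u)-y(v)\|_2^{\,c_\Omega/\sqrt\Lambda}.$$

*If $n=2$, then, with $C$ independent of $M$,*

$$\int_\Omega|u-v||\nabla y(u)|^2\le e^{C(1+M^2)}\,\|y(u)-y(v)\|_2^{1/3}.$$

## 3. Two coefficients with nearly equal states.

From now on we assume

$$g\in C^\infty(\bar\Omega)\quad\text{and}\quad g(x^0)>0\ \text{ for some }x^0\in\partial\Omega.\tag{G}$$

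This admits sources of varying sign with a large active set. It also admits $g\equiv1$, for which (1.1) is an equation.

The construction needs numbers $\beta>0$ and $1\le\kappa<\sqrt\Lambda$. For every small $r>0$ it further needs a smooth function $\rho$ on $\mathbb R^2$ and a smooth diffeomorphism $\Phi=(\Phi_1,\Phi_2)$ of $\mathbb R^2$ such that, with constants independent of $r$,

$$\kappa^{-1}\le\rho\le\kappa,\qquad\rho(z)=1\ \text{ unless }r<|z|<1,\qquad|\nabla\rho(z)|\le\frac C{|z|+r},\tag{3.1}$$

$$\nabla\Phi_2=\rho\,(-\partial_2\Phi_1,\partial_1\Phi_1),\tag{3.2}$$

$$\Phi(\{|z|<r\})\supset\{|\xi|<cr^\beta\},\tag{3.3}$$

$$|D^j(\Phi^{-1}-\mathrm{id})(\xi)|\le C(1+|\xi|)^{-1-j}\quad\text{for }j=0,1,2,\text{ and for }j=3\text{ if }|\xi|\ge5.\tag{3.4}$$

The *trivial choice* $\rho\equiv1$, $\Phi=\mathrm{id}$, $\beta=\kappa=1$ is always available. For $\Lambda>144$, Theorem B.1 provides a *focusing choice* with $3\beta<4\Lambda^{-1/2}$.

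By (3.2), $\operatorname{div}(\rho\nabla\Phi_1)=0$, the gradients of $\Phi_1$ and $\Phi_2$ are orthogonal, and $\det D\Phi=\rho|\nabla\Phi_1|^2$. Moreover, $\Phi$ is conformal where $\rho=1$. The bounds (3.4) on the inverse map will make all estimates below uniform in $r$.

### 3.1. The construction.

*Step (i): Rescaling at the boundary.* Let $y_0=y(1)$. Near $x^0$ we have $\lambda(1)=0$ and $-\Delta y_0=g>0$. There $y_0$ is smooth up to the boundary and positive in $\Omega$, and $\nabla y_0(x^0)\ne0$ by Hopf's lemma. We extend $y_0$ smoothly across $\partial\Omega$ near $x^0$.

Let $x^*\in\partial\Omega$ be close to $x^0$, and let $R>0$ be small. We use Cartesian coordinates $x=(x_1,x')$ with unit of length $R$, in which $x^*=(-2,0)$ and the inner normal at $x^*$ is $e_1$. The function $Y_0=y_0/(R|\nabla y_0(x^*)|)$, with the gradient taken in the original variables, and its source $\hat g=-\Delta_xY_0$ satisfy

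$$\|Y_0-x_1-2\|_{C^3}+\|\hat g\|_{C^1}\le CR$$

on the ball of radius $5$ about $x^*$. In this ball $\Omega$ is the set $\{Y_0>0\}$.

*Step (ii): Adapted coordinates.* For a small $\sigma>0$ put

$$z=(x_1,|x'|-2),\qquad\xi=\sigma\Phi(z/\sigma),\qquad\omega=x'/|x'|\in S^{n-2},\qquad\rho_\sigma=\rho(z/\sigma).$$

For $n=2$ the sphere consists of two points. By (3.4), in the ranges of $j$ and $\xi/\sigma$ given there,

$$|D_\xi^j(z-\xi)|\le C\sigma^2(\sigma+|\xi|)^{-1-j}.\tag{3.5}$$

We work on the sets given in the coordinates $(\xi,\omega)$ by

$$Z=[-\tfrac52,1]\times[-1,1]\times S^{n-2},\qquad Q=[-\tfrac14,\tfrac14]^2\times S^{n-2}.$$

For small $\sigma$ and $R$, the set $Z$ lies in the open ball of step (i), it satisfies $|x'|\ge1/2$, and its face $\xi_1=-5/2$ lies outside $\bar\Omega$. Further, $\rho_\sigma=1$ for $|\xi|\ge1/8$.

By (3.3) there is $h=c\sigma r^\beta$ such that the *core* $\{|\xi_1|,|\xi_2|\le h\}$ is contained in $\{|z|<\sigma r\}$. In the core, too, $\rho_\sigma=1$.

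*Step (iii): The states.* Choose $\chi\in C_c^\infty((-\frac12,\frac12)^2)$ equal to one on $[-\frac14,\frac14]^2$, and $\zeta\in C_c^\infty(-1,1)$ equal to one on $[-\frac12,\frac12]$, both with values in $[0,1]$. For $N\ge1$ define

$$Y=\chi(\xi)(\xi_1+2)+(1-\chi(\xi))Y_0,\qquad W=\Big(\frac hN\Big)^3\zeta\Big(\frac{\xi_1}h\Big)\zeta\Big(\frac{\xi_2}h\Big)\cos\frac{N\xi_2}h .$$

The two states will be $Y$ and $Y+W$. They differ from $Y_0$ only on a compact subset of $\Omega$, on which they are positive. Note that

$$|D_\xi^jW|\le C(h/N)^{3-j}\quad\text{for }0\le j\le3.\tag{3.6}$$

*Step (iv): The coefficients.* We determine $m_0$ and $m_1$ on $Z$ from

$$\operatorname{div}_x(m_0\rho_\sigma\nabla_xY)=-\hat g,\qquad\operatorname{div}_x(m_1\rho_\sigma\nabla_x(Y+W))=-\hat g,\tag{3.7}$$

with $m_0=m_1=1$ on the faces $\xi_1=1$ and $|\xi_2|=1$. The two coefficients are $a=m_0\rho_\sigma$ and $b=m_1\rho_\sigma$, extended by one outside $Z$.

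### 3.2. Solution of the transport equations.

Let $J=\det(\partial\xi/\partial z)$ and $\ell=(n-2)\log|x'|$. Division by $J$ turns the first equation in (3.7) into

$$V\cdot\nabla m_0+\mu m_0=f,\qquad V=\frac{\rho_\sigma\nabla_xY}J,\quad\mu=\frac{\operatorname{div}_x(\rho_\sigma\nabla_xY)}J,\quad f=-\frac{\hat g}J .\tag{3.8}$$

We express $V$ in the coordinates $(\xi,\omega)$. Derivatives without subscript refer to these coordinates.

On $Q$ we have $Y=\xi_1+2$. By (3.2), $J=\rho_\sigma|\nabla_z\xi_1|^2$ and $\partial z/\partial\xi_1=\nabla_z\xi_1/|\nabla_z\xi_1|^2$. The planar part of the divergence vanishes, so that

$$\operatorname{div}_x(\rho_\sigma\nabla_x\xi_1)=\rho_\sigma\nabla_z\ell\cdot\nabla_z\xi_1 .$$

Therefore

$$V=\partial_{\xi_1},\qquad\mu=\partial_{\xi_1}\ell\qquad\text{on }Q.$$

In particular, $\rho_\sigma$ no longer appears. By (3.5), $|\mu|\le C\sigma^2(\sigma+|\xi|)^{-2}$ on $Q$.

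On $Z\setminus Q$ we have $\rho_\sigma=1$ and $Y=x_1+2+O(\sigma^2+R)$ in $C^3$. Hence $V-\partial_{\xi_1}$ and $\mu$ are $O(\sigma^2+R)$ in $C^1$ there. Finally, $f=-\hat g\det(\partial z/\partial\xi)$ satisfies $|f|\le CR$ on $Z$. All these constants are independent of $\sigma$.

We integrate (3.8) along characteristics in the direction of decreasing $\xi_1$. Along a characteristic, $\xi_2$ changes by $O(\sigma^2+R)$, and the integral of $|\mu|+|f|$ is $O(\sigma+R)$. Outside the support of $\chi$ the constant one solves the equation. We thus obtain a smooth solution with

$$|m_0-1|\le C(\sigma+R),\qquad m_0=1\ \text{ if }\ \xi_1\ge\tfrac12\ \text{ or }\ |\xi_2|\ge\tfrac34 .$$

Since $\kappa<\sqrt\Lambda$, we can now fix $\sigma$ such that, for all small $R$, the values of $a$ lie in a fixed compact subset of $(\epsilon_l,\epsilon_u)$.

From here on constants may depend on $\sigma$, but not on $x^*$, $R$, $r$ or $N$. By (3.5), the quantities $V$, $\mu$, $f$ and $\nabla\ell$ are bounded in $C^1(Z)$.

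The function $W$ is supported in the core, where $z\mapsto\xi$ is conformal. So the second equation in (3.7) reads

$$(V+\nabla W)\cdot\nabla m_1+(\mu+\Delta W+\nabla\ell\cdot\nabla W)\,m_1=f.\tag{3.9}$$

By (3.6) its coefficients are bounded in $C^1(Z)$. For small $r$, the $\xi_1$-component of $V+\nabla W$ is at least $1/2$, and $\nabla W$ changes $\xi_2$ along a characteristic by $O(h^3)$. The method of characteristics and Gronwall's lemma yield a smooth solution, again equal to one if $\xi_1\ge\frac12$ or $|\xi_2|\ge\frac34$, and

$$\|m_0\|_{C^1(Z)}+\|m_1\|_{C^1(Z)}\le C.\tag{3.10}$$

### 3.3. Comparison of the two coefficients.

By (3.8) and (3.9), the difference $d=m_1-m_0$ solves

$$V\cdot\nabla d+\mu d=-m_1\Delta W-\nabla W\cdot(\nabla m_1+m_1\nabla\ell).\tag{3.11}$$

The right side is supported in the core and bounded by $Ch/N$. Thus $d=0$ for $\xi_1\ge h$, and $|d|\le Ch^2$ everywhere. For small $r$, therefore, $b$ also lies between the bounds.

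The coefficients $a$ and $b$ are smooth on $\bar\Omega$, because the only face of $Z$ near which they may differ from one lies outside $\bar\Omega$. By (3.7) and step (iii), undoing the scaling of $Y$ and $Y+W$ gives solutions of (2.1) for $a$ and $b$, with the multiplier $\lambda(1)$. These solutions are $y(a)$ and $y(b)$.

On $Q$ the left side of (3.11) equals $e^{-\ell}\partial_{\xi_1}(e^\ell d)$. By (3.10), the function $e^\ell m_1$ varies by $O(h)$ across the core for fixed $\omega$. Let $\gamma(\omega)\ge c$ be its value at $\xi=0$, and put

$$\mathcal T=\{-\tfrac14\le\xi_1\le-\tfrac18,\ |\xi_2|\le h/2\}.$$

Integrating (3.11) across the core and using (3.6), we find on $\mathcal T$

$$e^\ell d=\gamma(\omega)\int_{-h}^h\Delta W\,d\xi_1+O\Big(\frac{h^3}N\Big)=-\gamma(\omega)\Big(\int\zeta\Big)\frac{h^2}N\cos\frac{N\xi_2}h+O\Big(\frac{h^3}N\Big).$$

The integral of $|\cos(N\xi_2/h)|$ over $|\xi_2|\le h/2$ is at least $ch$ for all $N\ge1$. On $\mathcal T$ we have $\rho_\sigma=1$, and $dx$ is comparable to $d\xi\,d\omega$. For small $r$ it follows that

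$$\int_{\mathcal T}|a-b|\,dx\ge ch^3/N .$$

Near $\mathcal T$ both states equal $\xi_1+2$, whose $x$-gradient is close to $e_1$. On the other hand, the core has $x$-measure at most $Cr^2$, so that

$$\|W\|_{L^2(dx)}\le Crh^3N^{-3}.$$

It remains to bound the norms of $a$ and $b$. By (3.10), $|\nabla_xm_i|\le C(1+|\partial\xi/\partial z|)$. By (3.1) and (3.2), $|\partial\xi/\partial z|^2\le CJ$. A change of variables gives $\|\nabla_xm_i\|_{L^2(dx)}\le C$. Moreover, (3.1) yields

$$\|\nabla_x\rho_\sigma\|_2^2\le C|\log r|,\qquad\|\nabla_x\rho_\sigma\|_p\le C_p\quad\text{for }p<2.$$

Returning to the original variables, we have proved the following theorem.

**THEOREM 3.1.** *Assume (G). Let $\beta=1$ or, if $\Lambda>144$, let $\beta<\frac43\Lambda^{-1/2}$ be as in Theorem B.1. For all $x^*\in\partial\Omega$ near $x^0$, all sufficiently small $R,r>0$, and all $N\ge1$, there are $a,b\in C^\infty(\bar\Omega)$ with values in $[\epsilon_l,\epsilon_u]$ and a set $\mathcal T\subset\Omega\cap B(x^*,5R)$ with the following properties. The constants and the smallness thresholds are independent of $x^*$, $R$, $r$ and $N$.*

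*(a) The functions $a-1$, $b-1$, $y(a)-y(1)$ and $y(b)-y(1)$ are supported in $B(x^*,5R)$, and $\lambda(a)=\lambda(b)=\lambda(1)$.*

*(b) The functions $a-1$ and $b-1$ have $H^1$-norm at most $CR^{n/2-1}|\log r|^{1/2}$. For $1\le p<2$ they have $W^{1,p}$-norm at most $C_pR^{n/p-1}$.*

*(c) $\|y(a)-y(b)\|_2\le Cr^{1+3\beta}N^{-3}$.*

*(d) On $\mathcal T$ one has $|\nabla y(a)|=|\nabla y(b)|\ge c$, and $\int_{\mathcal T}|a-b|\ge cR^nr^{3\beta}N^{-1}$.*

## 4. Optimal exponents and worst-case errors.

We apply Theorem 3.1 with three choices of the parameters. Let $\delta>0$ be small.

*Example 1.* Take $\beta=1$, fix $R$ and $r$, and let $N$ be a large multiple of $\delta^{-1/3}$. Then $a$ and $b$ lie in a fixed set $U_M^1$, and

$$\|y(a)-y(b)\|_2\le\delta,\qquad\int_{\mathcal T}|a-b|\ge c\,\delta^{1/3}.\tag{4.1}$$

*Example 2.* Let $\Lambda>144$, and suppose that $n\ge3$ or $s<1$. Take the focusing choice with $N=1$, $r=\delta$ and $R=1/|\log\delta|$. By (b), the coefficients lie in a fixed set $U_M^s$. For $n=2$ this uses the embedding $W^{1,p}\subset H^s$ with $p=2/(2-s)$. Since $3\beta<4\Lambda^{-1/2}$,

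$$\|y(a)-y(b)\|_2\le\delta,\qquad\int_{\mathcal T}|a-b|\ge c\,|\log\delta|^{-n}\delta^{3\beta}\ge c\,\delta^{4/\sqrt\Lambda}.\tag{4.2}$$

For $\Lambda\le144$ the final bound in (4.2) already follows from (4.1).

*Example 3.* Let $n=2$ and $\Lambda>144$. Take the focusing choice with $N=1$, fixed $R$, and $r=\exp(-c_1M^2)$. If $c_1$ is small and $M$ is large, then $a,b\in U_M^1$ by (b). Since $\beta<1/9$,

$$\frac{E(a,b)}{\|y(a)-y(b)\|_2^{1/3}}\ge c\,r^{2\beta-1/3}\ge c\,\exp(c_1M^2/9).$$

In all three examples $E(a,b)\ge c\int_{\mathcal T}|a-b|$ by (d). Combining them with Theorem 2.1, we arrive at the main result.

**THEOREM 4.1.** *Let $\Omega$ be a smooth bounded domain, and assume (G).*

*(i) If $n=2$ and $s=1$, then $\theta^*=1/3$, and (1.2) holds with $\theta=1/3$. If also $\Lambda>144$, the smallest constant for this exponent satisfies $e^{cM^2}\le C(M)\le e^{CM^2}$ for all large $M$.*

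*(ii) If $n\ge3$ and $s=1$, then $c_\Omega\Lambda^{-1/2}\le\theta^*\le\min(\frac13,4\Lambda^{-1/2})$, where $c_\Omega>0$ depends only on $\Omega$.*

*(iii) If $n\ge2$ and $0<s<1$, then $\theta^*\le\min(\frac13,4\Lambda^{-1/2})$.*

We turn to the consequences for (P). Let $u\in U_M^1$ and $\|y_m-y(u)\|_2\le\delta$, and let $u_\delta$ be a global solution of (P) with $\alpha=\delta^2$. Comparison with $u$ gives

$$\|y(u_\delta)-y_m\|_2^2+\delta^2\|u_\delta\|_{H^1}^2\le\delta^2(1+M^2).$$

So Theorem 2.1 applies to the pair $u,u_\delta$.

Conversely, let $\mathcal R:L^2(\Omega)\to L^1(\Omega)$ be any map. In Examples 1 and 2 the datum $y_m=y(a)$ is within $\delta$ of both states, and by (d)

$$E(a,\mathcal R(y_m))+E(b,\mathcal R(y_m))\ge c\int_{\mathcal T}|a-b| .$$

This proves the next statement.

**THEOREM 4.2.** *Assume (G), and fix a sufficiently large $M$. Consider, for small $\delta$, the worst-case error $E$ over all $u\in U_M^s$ and all data with $\|y_m-y(u)\|_2\le\delta$.*

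*(i) For $s=1$, global solutions of (P) with $\alpha=\delta^2$ have worst-case error $O(\delta^{1/3})$ if $n=2$, and $O(\delta^{c_\Omega/\sqrt\Lambda})$ if $n\ge3$.*

*(ii) Every reconstruction map has worst-case error at least $c\,\delta^{1/3}$. If $n\ge3$ or $s<1$, its worst-case error is also at least $c\,\delta^{4/\sqrt\Lambda}$.*

So far both coefficients vary with $\delta$. The loss also occurs at a single true coefficient. Let $\Lambda>144$. For $k\ge k_0$, with $k_0$ large, choose $x^k\in\partial\Omega$ with $|x^k-x^0|=2^{-k}$. Let $a_k,b_k$ be given by the focusing choice with

$$x^*=x^k,\qquad R_k=2^{-k}/20,\qquad r_k=e^{-k^2},\qquad N=1 .$$

The balls $B(x^k,5R_k)$ are disjoint. Put

$$u^\dagger=1+\sum_k(a_k-1),\qquad v_k=u^\dagger+b_k-a_k .$$

By (b), the series converges and $v_k\to u^\dagger$, in $H^1$ if $n\ge3$ and in every $W^{1,p}$, $p<2$, if $n=2$.

By (a), the partial sums of $y(1)+\sum_k(y(a_k)-y(1))$ solve (2.1) for the partial sums of $u^\dagger$. They are therefore bounded in $H_0^1$. As the terms have disjoint supports, the series converges in $H_0^1$, and its sum is $y(u^\dagger)$. The same argument applies to $v_k$. From (c) and (d) we get

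$$\|y(u^\dagger)-y(v_k)\|_2\le Cr_k,\qquad E(u^\dagger,v_k)\ge c\,2^{-nk}r_k^{3\beta}.$$

Since $3\beta<4\Lambda^{-1/2}$, we conclude as follows.

**THEOREM 4.3.** *Assume (G) and $\Lambda>144$. There are coefficients $u^\dagger$ and $v_k$ with values in $[\epsilon_l,\epsilon_u]$ such that $v_k\to u^\dagger$, in $H^1(\Omega)$ if $n\ge3$ and in $W^{1,p}(\Omega)$ for all $p<2$ if $n=2$, and*

$$\frac{E(u^\dagger,v_k)}{\|y(u^\dagger)-y(v_k)\|_2^{4/\sqrt\Lambda}}\to\infty\quad\text{as }k\to\infty .$$

By interpolation with the uniform $H^1\cap L^\infty$-bound on the states, the exponents in Theorem 4.1 (ii) and (iii) still tend to zero as $\Lambda\to\infty$ if the data are measured in $L^q$, $q<\infty$, or in $H^t$, $t<1$. For $s=1$ the endpoint norms behave differently. In every dimension and for every contrast, (2.4) gives the exponent $1/2$ for $H^1$-data, and (2.4)–(2.5) give $1/4$ for $L^\infty$-data.

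The model in [10] allows a coefficient $c(u)$. If $c$ is positive, of class $C^2$, and $c'>0$, our exponents carry over by substitution, with $\Lambda=c(\epsilon_u)/c(\epsilon_l)$. We have not treated sources that depend on $u$. The examples do not cover sources that are nonpositive on all of $\partial\Omega$, and for $s<1$ we claim no lower bound on $\theta^*$.

## Appendix A. Regularity of the state.

The first result is Meyers' estimate [15] with an explicit dependence on the contrast. The reflection argument behind it is known; compare [6, 12]. We include it because we need the order $\Lambda^{-1/2}$.

**THEOREM A.1.** *Let $g\in L^\infty(\Omega)$. There is $c_0\in(0,1]$, depending only on $\Omega$, such that $\|\nabla y(u)\|_{p_0}\le C$ for $p_0=2+c_0\Lambda^{-1/2}$ and all measurable $u$ with $\Lambda^{-1/2}\le u\le\Lambda^{1/2}$.*

*Proof.* Let $\Pi$ be the orthogonal projection of $L^2(\Omega;\mathbb C^n)$ onto the gradients of $H_0^1$-functions, and let $\Sigma=I-2\Pi$. Then $\Sigma$ is an isometry of $L^2$. By the $W^{1,4}$-estimate for the Dirichlet Laplacian, its norm on $L^4$ is at most some $A_0=A_0(\Omega)\ge e$. Put $c_0=1/\log A_0$. The Riesz–Thorin theorem bounds the norm of $\Sigma$ on $L^{p_0}$ by

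$$A_0^{2(p_0-2)/p_0}\le A_0^{p_0-2}=e^{1/\sqrt\Lambda}.$$

The function $\nu=(u-1)/(u+1)$ satisfies

$$|\nu|\le\frac{\sqrt\Lambda-1}{\sqrt\Lambda+1}\le e^{-2/\sqrt\Lambda}.$$

Hence $P\mapsto\Sigma(\nu P)$ is a strict contraction on both $L^2$ and $L^{p_0}$. The field $P=(u+1)\nabla y$ satisfies

$$P=\Sigma(\nu P)+2F,\qquad F=\Pi(u\nabla y)=\nabla(-\Delta)^{-1}(g+\lambda).$$

Since $\|F\|_4\le C$, the Neumann series gives the assertion. $\square$

**THEOREM A.2.** *Let $n=2$, $g\in L^\infty(\Omega)$, $u\in U_M^1$, $y=y(u)$ and $L=\frac12\log(1+|\nabla y|^2)$. Then*

$$\|L\|_{H^1}+\|e^{-L}\nabla y\|_{H^1}\le C(1+M).$$

*For $1<p<2$ and $q<\infty$ one has $\|y\|_{W^{2,p}}+\|\nabla y\|_q\le\exp(C_{p,q}(1+M^2))$.*

*Proof.* First let $y\in H_0^1$ solve $-\operatorname{div}(u\nabla y)=f$, with $u$ and $f$ smooth on $\bar\Omega$ and $\|f\|_2\le C$. We use a weighted form of the classical Bernstein identity. In two dimensions the field $F=\Delta y\,\nabla y-D^2y\,\nabla y$ satisfies

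$$\operatorname{div}F=2\det D^2y=(\Delta y)^2-|D^2y|^2,\qquad F\cdot\nabla|\nabla y|^2=2|\nabla y|^2\det D^2y .$$

Consequently,

$$\operatorname{div}\Big(\frac{\log(1+|\nabla y|^2)}{|\nabla y|^2}\,F\Big)=\frac{(\Delta y)^2-|D^2y|^2}{1+|\nabla y|^2}.$$

As $y=0$ on $\partial\Omega$, the normal component of $F$ there equals $|\nabla y|^2$ times the curvature. Moreover, $|\Delta y|\le C(|f|+|\nabla u||\nabla y|)$. Integration gives

$$\|e^{-L}D^2y\|_2^2\le C(1+M^2)+C\|L\|_{L^1(\partial\Omega)}.$$

We have $0\le L\le|\nabla y|$ and $|\nabla L|\le e^{-L}|D^2y|$. By the trace inequality, the boundary term is at most $C+C\|e^{-L}D^2y\|_2$. Thus $\|e^{-L}D^2y\|_2\le C(1+M)$, which proves the first estimate.

Applying (2.8) to an extension of $L$ bounds $\|e^L\|_q$ by $\exp(C_q(1+M^2))$. The second estimate follows from Hölder's inequality.

In the general case, approximate $u$ in $H^1$ by smooth functions between the bounds, and $g+\lambda(u)$ in $L^2$ by smooth functions. The corresponding solutions converge to $y$ in $H^1$, and the estimates pass to the limit by weak compactness. $\square$

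## Appendix B. The focusing map.

We identify $\mathbb R^2$ with $\mathbb C$. For $\Phi=\Phi_1+i\Phi_2$, the system (3.2) is the Beltrami equation $\bar\partial\Phi=\frac{1-\rho}{1+\rho}\,\overline{\partial\Phi}$. We use three standard facts; see [2].

(F1) If $\kappa^{-1}\le\rho\le\kappa$ and $\rho=1$ for $|z|\ge1$, there is exactly one solution $\Phi\in H^1_{\rm loc}$ with $\Phi(z)-z\to0$ at infinity. It is a $\kappa$-quasiconformal homeomorphism of the plane. For $|z|>1$ it has the form $z+\sum_{k\ge1}b_kz^{-k}$, with $\sum k|b_k|^2\le1$.

(F2) A $\kappa$-quasiconformal homeomorphism of the plane satisfies $|\Phi(z)-\Phi(z_0)|\le C_\kappa|\Phi(z')-\Phi(z_0)|$ whenever $|z-z_0|\le4|z'-z_0|$. If, along a sequence of such maps, the images of two given points stay bounded and apart, then a subsequence converges locally uniformly to a homeomorphism.

(F3) Where $\rho$ is smooth, a homeomorphic solution is smooth and has an invertible differential. Indeed, by the Hartman–Wintner expansion [9], a critical point of $\Phi_1$ would be a branch point of $\Phi$.

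**THEOREM B.1.** *Let $\Lambda>144$. There are $\kappa<\sqrt\Lambda$ and $0<\beta<\frac43\Lambda^{-1/2}$ such that, for every $0<r<1/8$, some smooth $\rho$ and some smooth diffeomorphism $\Phi$ satisfy (3.1)–(3.4), with constants independent of $r$.*

*Proof.* For a positive, even, $\pi$-periodic function $A$, let $\beta^2$ be the first eigenvalue of

$$-(A^{-1}G')'=\beta^2A^{-1}G\ \text{ in }(0,\pi),\qquad G(0)=G(\pi)=0,$$

and let $G>0$ be the eigenfunction.

Following [16], first take $A=\kappa$ within distance $\pi/4$ of $\pi\mathbb Z$, and $A=1/\kappa$ elsewhere. Then $G=\sin\beta\vartheta$ on $[0,\pi/4]$, and $G$ is a multiple of $\cos\beta(\pi/2-\vartheta)$ on $[\pi/4,3\pi/4]$. Continuity of $G$ and $A^{-1}G'$ gives $\tan(\beta\pi/4)=1/\kappa$. Hence $\beta\le4/(\pi\kappa)$.

We fix $\kappa<\sqrt\Lambda$ with $4/(\pi\kappa)<\frac43\Lambda^{-1/2}$, and replace $A$ by an even mollification. Inserting the old eigenfunction in the new Rayleigh quotient shows that, for a small mollification radius, we still have $\beta<\frac43\Lambda^{-1/2}<\frac19$. From now on $A$, $\beta$ and $G$ refer to the mollified problem.

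Let $\chi_r:[0,\infty)\to[0,1]$ be smooth, equal to one on $[2r,\frac12]$ and zero outside $(r,1)$, with $|\chi_r^{(j)}(t)|\le C_jt^{-j}$. Put

$$\rho(te^{i\vartheta})=A(\vartheta)^{\chi_r(t)}.$$

Then (3.1) holds, and $|D^j\rho(z)|\le C_j(|z|+r)^{-j}$ for all $j$. Let $\Phi$ be given by (F1). By (F3) it is a smooth diffeomorphism satisfying (3.2).

Uniqueness gives $\Phi(-z)=-\Phi(z)$ and $\Phi(\bar z)=\overline{\Phi(z)}$. Hence $\Phi(0)=0$ and, by injectivity, $\Phi_2$ vanishes exactly on the real axis. The behavior at infinity shows that $\Phi_2>0$ in the upper half-plane.

*Proof of (3.3).* Consider the positive function

$$P(t)=\int_0^\pi A(\vartheta)^{-1}G(\vartheta)\,\Phi_2(te^{i\vartheta})\,d\vartheta .$$

Since $\operatorname{div}(\rho^{-1}\nabla\Phi_2)=0$, two integrations by parts give $t(tP')'=\beta^2P$ on $[2r,\frac12]$. The solution $t^\beta-(2r)^{2\beta}t^{-\beta}$ of this equation vanishes at $2r$ and is at most one at $\frac12$. By the maximum principle,

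$$P(t)\ge P(\tfrac12)\big(t^\beta-(2r)^{2\beta}t^{-\beta}\big)\ge(1-4^{-\beta})P(\tfrac12)\,t^\beta\qquad\text{for }4r\le t\le\tfrac12 .$$

By (F1) and (F2), the maps $\Phi$ form a precompact family. Every limit is a homeomorphism commuting with conjugation, so its imaginary part is positive in the upper half-plane. Thus $P(\frac12)\ge c$, uniformly in $r$.

It follows that $\max_{|z|=t}|\Phi|\ge ct^\beta$ for $4r\le t\le\frac12$. Applying (F2) with $z_0=0$ and $t=\min(4|z|,\frac12)$, we obtain

$$|\Phi(z)|\ge c|z|^\beta\qquad\text{for }r\le|z|\le1.\tag{B.1}$$

Since $\Phi$ is a homeomorphism fixing the origin, this implies (3.3).

*Proof of (3.4).* Let $|z_0|\le3$, $t=|z_0|+r$ and $\Xi=|\Phi(z_0+t)-\Phi(z_0)|$. The closed disc of radius $t$ about $z_0$ contains the origin and a point of modulus $\min(t,1)$. By (B.1) and (F2), $\Xi\ge ct^\beta$.

The rescaled maps

$$z\mapsto\big(\Phi(z_0+tz)-\Phi(z_0)\big)/\Xi$$

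form a precompact family by (F2). They solve (3.2) with the coefficients $\rho(z_0+tz)$, which are bounded in every $C^j(\{|z|\le\frac12\})$. By interior Schauder estimates the family is precompact in $C^2$ near the origin. Each limit is a homeomorphic solution with a coefficient that is smooth near the origin, so its differential there is invertible by (F3).

The inverses of the rescaled maps therefore have uniformly bounded first and second derivatives at the origin. Scaling back and using $\beta<1/2$, we find at the point $\Phi(z_0)$

$$|D\Phi^{-1}|\le Ct/\Xi\le C,\qquad|D^2\Phi^{-1}|\le Ct/\Xi^2\le Ct^{1-2\beta}\le C .$$

For $|z|\ge3$, the expansion in (F1) gives $|\Phi(z)-z|\le1$, $|\Phi'(z)-1|\le\frac18$ and $|\Phi''(z)|\le C$. So $\Phi^{-1}-\mathrm{id}$ is bounded in $C^2(\mathbb R^2)$. It is holomorphic for $|\xi|>4$ and vanishes at infinity. Cauchy's estimates now give the decay required in (3.4). $\square$
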